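# Convex change-sets in stochastic design regression and the bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function on the unit square takes one value on an unknown convex set and another value outside it, and is observed with noise at $n$ random points. We derive the asymptotic distribution of the least squares estimator of the set. On the scale $n^{-1/3}$ along the boundary and $n^{-2/3}$ across it, the error converges to a stationary process. This process is defined by an infinite optimization problem on a marked Poisson process, which we show has exactly one solution at every noise level. A smoothed bootstrap gives valid pointwise confidence intervals. Under additional smoothness, the same bootstrap reproduces the joint law of all the vertices of the estimator in total variation. This yields confidence regions for the whole set, with asymptotically exact coverage and radius $O_P((\log n/n)^{2/3})$.

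## 1 Introduction

When a response changes abruptly as a function of two covariates, the place of the change is a curve. We study the model
$$Y=\alpha_0\mathbf 1_{Z\in K_0}+\beta_0\mathbf 1_{Z\notin K_0}+\varepsilon. \tag{1}$$
Here $Z$ has a density on $Q=[0,1]^2$, the error $\varepsilon$ is centered and independent of $Z$, and $\alpha_0\ne\beta_0$. The target is the convex set $K_0$, the *change-set*. The two levels and the laws of $Z$ and $\varepsilon$ are unknown.

With one covariate and a half-line in place of $K_0$, (1) is the model of Seijo and Sen (2011). They proved that resampling the residuals together with a smoothed design gives valid confidence intervals (CIs) for the change-point. They also gave evidence that resampling pairs fails; see Yu (2014) for a further analysis. Kang et al. (2022) obtained a limit law and a bootstrap for a change-plane. In these problems the boundary has finitely many parameters, and its estimator is governed by $O_P(1)$ observations.

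Convex change-sets are a standard model in image reconstruction. The minimax rate for the area of the symmetric difference is $n^{-2/3}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Brunel (2013) and Han (2021) give risk bounds for least squares.

To our knowledge, distribution theory for this estimator exists only without noise, where it is a convex hull. That theory begins with Rényi and Sulanke (1963) and includes Groeneboom (1988), Bräker, Hsing and Bingham (1998), Gijbels et al. (1999) and Calka, Schreiber and Yukich (2013). For noisy images, Bengs, Eulert and Holzmann (2019) construct confidence sets for a jump curve by another route, through kernel smoothers and Gaussian approximation.

Noise changes the nature of the problem. The estimator now solves a combinatorial optimization problem in which about $n^{1/3}$ observations take part. Convexity links each piece of the boundary to its neighbors, so the fit at one place might depend on data far away. The rescaled criterion is an infinite sum with no maximizer in the usual sense, and an argmax theorem does not apply.

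We prove three results, each for every nonzero jump, however small relative to the noise.

1. The error of the estimator is $O_P(n^{-2/3})$ in each direction and $O_P((\log n/n)^{2/3})$ in Hausdorff distance. These are the orders known for the noise-free hull.
2. The rescaled error has a limit distribution, and a smoothed bootstrap estimates it consistently.
3. If the support function of $K_0$ has five continuous derivatives and the design density is Lipschitz, the bootstrap is consistent *in total variation for the entire estimator*. It then gives simultaneous confidence regions for $K_0$ with asymptotically exact coverage.

The main device is a regeneration property. In a positive proportion of directions, every optimal set has the same extreme point as the noise-free hull. These points cut the optimization into separate finite problems.

Section 2 describes the estimator and the bootstrap. Section 3 contains convergence results for triangular arrays, and Section 4 applies them to the bootstrap. Section 5 discusses their scope. The proofs are in the Appendix.

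## 2 The problem and the bootstrap scheme

Put $u(\theta)=(\cos\theta,\sin\theta)$, and let $|\theta-\phi|$ denote distance on the circle. The support function of a compact convex set $K$ is $s_K(\theta)=\max_{z\in K}\langle z,u(\theta)\rangle$. The Hausdorff distance between two such sets is $d_H(K,K')=\|s_K-s_{K'}\|_\infty$.

We observe $n$ independent copies $(Y_i,Z_i)$ of $(Y,Z)$. The following assumptions hold throughout.

- The set $K_0$ lies in the interior of $Q$. Its support function $s_0$ is $C^2$, and its radius of curvature $\rho_0=s_0+s_0''$ is positive.
- The density $f$ of $Z$ is continuous and positive on $Q$.
- The distribution function $G$ of $\varepsilon$ has a bounded density, and $\int e^{t_0|x|}\,dG(x)<\infty$ for some $t_0>0$.

Replacing $Y$ by $-Y$ if necessary, we take $\alpha_0>\beta_0$. The boundary point of $K_0$ with outer normal $u(\theta)$ is $\zeta_0(\theta)=s_0(\theta)u(\theta)+s_0'(\theta)u'(\theta)$. A point close to the boundary can be written uniquely as $\zeta_0(\theta)+r\,u(\theta)$ with $|r|$ small. We call $(\theta,r)$ its *normal coordinates* relative to $K_0$.

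The least squares estimator $(\hat\alpha_n,\hat\beta_n,\hat K_n)$ minimizes
$$\sum_{i=1}^n\big(Y_i-\alpha\mathbf 1_{Z_i\in K}-\beta\mathbf 1_{Z_i\notin K}\big)^2$$
over $\alpha,\beta\in\mathbb R$ and compact convex $K$. Only the design points in $K$ matter, so we take $\hat K_n$ to be the convex hull of the design points it contains. Any remaining ties are broken by a measurable rule. We write $\hat s_n$ for the support function of $\hat K_n$.

### 2.1 Bootstrap

The limit law will involve the design density and the curvature of the boundary. Since $\hat K_n$ is a polygon, we smooth it as well as the design. Kneip, Simar and Wilson (2008) use such double smoothing for noise-free frontiers.

**Smoothed bootstrap.**

1. Fix a smooth, compactly supported kernel with integral one and vanishing first and second moments. Convolve $\hat s_n$ with it at bandwidth $n^{-2/15}$ to get $\tilde s_n$. Let $\tilde K_n$ be the convex set with support function $\tilde s_n$.
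2. Let $\tilde f_n$ be the histogram of the $Z_i$ on $\lceil n^{1/4}\rceil^2$ equal squares. Let $\tilde G_n$ be the empirical distribution of the least squares residuals, which has mean zero.
3. Draw $n$ independent observations from (1) with parameters $(\hat\alpha_n,\hat\beta_n,\tilde K_n,\tilde f_n,\tilde G_n)$. Let $K_n^*$ be their least squares set and $s_n^*$ its support function.

With probability tending to one, $\tilde s_n+\tilde s_n''>0$, so that $\tilde K_n$ exists, and $\tilde K_n\subset Q$. Otherwise the scheme may be defined arbitrarily. We write $P^*$ for probability conditional on the data.

## 3 Convergence results for triangular arrays

Following Seijo and Sen (2011), we let the model vary with $n$. In this section the sample of size $n$ comes from (1) with parameters $\mathbb P_n=(\alpha_n,\beta_n,K_n,f_n,G_n)$. Define $s_n,\rho_n,\zeta_n$ from $K_n$ as above, and put
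$$e_n=\hat s_n-s_n,\qquad H_n=\|e_n\|_\infty=d_H(\hat K_n,K_n).$$
We use the following conditions.

- **(I)** $\alpha_n\to\alpha_0$, $\beta_n\to\beta_0$ and $\|s_n-s_0\|_{C^2}\to0$.
- **(II)** $f_n$ is a density on $Q$, and $\|f_n-f\|_\infty\to0$.
- **(III)** $G_n$ has mean zero, $G_n\to G$ weakly, and $\sup_n\int e^{t_0|x|}\,dG_n(x)<\infty$.

The $G_n$ may be discrete. The constant sequence $\mathbb P_0=(\alpha_0,\beta_0,K_0,f,G)$ satisfies these conditions, so the results below include the original estimator. They also hold along subsequences.

### 3.1 Consistency and the rate of convergence

**Proposition 3.1.** *Under (I)–(III), $\hat\alpha_n\to\alpha_0$, $\hat\beta_n\to\beta_0$ and $H_n\to0$ in probability.*

**Proposition 3.2.** *Under (I)–(III) the following hold.*

*(i) For every $\theta_0$ and $\kappa>0$ there are $W_n=O_P(1)$ such that*
$$|e_n(\theta)|\le\kappa\max\big(W_nn^{-1/3},|\theta-\theta_0|\big)^2\quad\text{for all }\theta.$$

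*(ii) $H_n=O_P((\log n/n)^{2/3})$.*

*(iii) $\hat\alpha_n-\alpha_n$ and $\hat\beta_n-\beta_n$ are $O_P(n^{-1/2})$.*

Both are proved in Section A.3. The bound in (i) is passed from each scale to the next smaller one, as in improvement-of-flatness arguments for minimal surfaces.

### 3.2 Weak convergence and asymptotic distribution

Let $\Pi=\{(x,y):y\le-x^2/2\}$ and $\mu_0=(\alpha_0-\beta_0)/2$. Take a Poisson process $\{z_i\}$ of unit intensity on $\mathbb R^2$, with independent marks $\varepsilon_i\sim G$. Give $z_i$ the weight
$$\xi_i=\varepsilon_i+\mu_0\ \text{ if }z_i\in\Pi,\qquad \xi_i=\varepsilon_i-\mu_0\ \text{ otherwise}.$$
For a closed convex $K\subset\mathbb R^2$, put $e_K(t)=\sup_{(x,y)\in K}(y+tx)-t^2/2$. We call $K$ a *ground state* if:

- $K$ is the closed convex hull of the Poisson points it contains;
- $e_K$ is finite, and $e_K(t)=o(t^2)$ as $|t|\to\infty$;
- $\sum_{z_i\in K\setminus B}\xi_i\ge\sum_{z_i\in B\setminus K}\xi_i$ for every closed convex $B$ with $K\triangle B$ bounded.

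**Lemma 3.1.** *Almost surely there is exactly one ground state $K_\infty$. The process $\Xi=e_{K_\infty}$ is stationary, and $\Xi(0)$ has a continuous distribution.*

**Theorem 3.1.** *Assume (I)–(III), fix $\theta_0$, and put*
$$a_n=\big(nf(\zeta_0(\theta_0))\rho_0(\theta_0)^2\big)^{-1/3},\qquad b_n=\rho_0(\theta_0)a_n^2.$$
*Then the process $t\mapsto b_n^{-1}e_n(\theta_0+a_nt)$ converges weakly to $\Xi$, for uniform convergence on compact sets. In particular, under $\mathbb P_0$,*
$$n^{2/3}\big(\hat s_n(\theta_0)-s_0(\theta_0)\big)\rightsquigarrow f(\zeta_0(\theta_0))^{-2/3}\rho_0(\theta_0)^{-1/3}\,\Xi(0).$$

The lemma and the theorem are proved in Section A.5. The design and the geometry enter only through the scale factors. The law of $\Xi$ is determined by $\mu_0$ and $G$.

### 3.3 Approximation in total variation

Theorem 3.1 describes a short piece of the boundary, whereas a confidence region for $K_0$ concerns all of it. Let $V_n$ be the set of normal coordinates, relative to $K_n$, of the vertices of $\hat K_n$. It is defined with probability tending to one, and we set $V_n=\emptyset$ otherwise. Together with $K_n$ it determines $\hat K_n$. We add a quantitative condition.

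- **(IV)** $f$ is Lipschitz, $\|f_n-f\|_\infty=O(n^{-1/5})$, and
$$|\alpha_n-\alpha_0|+|\beta_n-\beta_0|+\|s_n-s_0\|_{C^2}+\|G_n-G\|_\infty=O(n^{-3/8}).$$

**Theorem 3.2.** *Assume (I)–(IV). Let $V_n^0,e_n^0,H_n^0$ be the corresponding quantities for a sample of size $n$ from $\mathbb P_0$.*

*(i) The total variation distance between the laws of $V_n$ and $V_n^0$ tends to zero.*

*(ii) There is a coupling under which $\|e_n-e_n^0\|_\infty=o_P(1/n)$.*

*(iii) $\sup_t|P(H_n\le t)-P(H_n^0\le t)|\to0$ and $\sup_tP(H_n^0=t)\to0$.*

The proof is in Section A.6. It does not require a limit law for $H_n$.

## 4 Consistency of the smoothed bootstrap

The two results of this section are proved in Section A.7. The first needs only the standing assumptions.

**Theorem 4.1.** *For every $\theta$,*
$$\sup_t\big|P^*(s_n^*(\theta)-\tilde s_n(\theta)\le t)-P(\hat s_n(\theta)-s_0(\theta)\le t)\big|\to0\quad\text{in probability}.$$
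*Let $q_p^*$ be the conditional $p$-quantile of $s_n^*(\theta)-\tilde s_n(\theta)$. For $0<\gamma<1$, the interval $[\hat s_n(\theta)-q^*_{1-\gamma/2},\ \hat s_n(\theta)-q^*_{\gamma/2}]$ covers $s_0(\theta)$ with probability tending to $1-\gamma$.*

Let $V_n^*$ be the set of normal coordinates, relative to $\tilde K_n$, of the vertices of $K_n^*$.

**Theorem 4.2.** *Suppose also that $s_0$ is $C^5$ and $f$ is Lipschitz. Then*
$$\sup_E\big|P^*(V_n^*\in E)-P(V_n^0\in E)\big|\to0\quad\text{in probability},$$
*where $E$ ranges over all measurable sets of finite configurations. If $R_n$ is the conditional $(1-\gamma)$-quantile of $d_H(K_n^*,\tilde K_n)$, then*
$$P\big(d_H(\hat K_n,K_0)\le R_n\big)\to1-\gamma,\qquad R_n=O_P((\log n/n)^{2/3}).$$

On the event $d_H(\hat K_n,K_0)\le R_n$, comparing support functions gives inner and outer bounds:
$$\{z:\text{the disc of radius }R_n\text{ about }z\text{ lies in }\hat K_n\}\subset K_0\subset\{z:\operatorname{dist}(z,\hat K_n)\le R_n\}.$$

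## 5 More general change-set models

Theorem 3.1 uses the plane in an essential way, because two points separate an arc from the rest of a closed curve. In higher dimensions, isolated regeneration points separate nothing. Whether the ground state is then unique at every noise level remains open.

The five derivatives in Theorem 4.2 serve only to estimate the curvature faster than $n^{-1/3}$. We do not know whether the simultaneous region is valid for every $C^2$ boundary. Nor do we claim that its radius is optimal over $C^5$ boundaries, which other estimators can recover faster. Corners and flat edges are excluded by our assumptions.

## Appendix

### A.1 The geometry of the boundary

Sections A.1, A.2 and A.4 treat two models at once. The *finite model* is that of Section 3 with $n$ large; there we write $K_*,s,\rho,\zeta$ for $K_n,s_n,\rho_n,\zeta_n$. The *limit model* is that of Section 3.2, with $K_*=\Pi$.

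Positive constants $c,C$ do not depend on $n$, the direction or the scale. The area of $A$ is $|A|$. "With high probability" means with probability tending to one.

In the finite model, the *profile* of a point $z$ is $p_z(\phi)=\langle z,u(\phi)\rangle-s(\phi)$. It is affine in $z$. For closed convex $K\subset Q$ put $e_K=\sup_{z\in K}p_z$. Then $z\in K$ if and only if $p_z\le e_K$ everywhere.

Let $r=\max p_z$, attained at $\theta$. Since $p_z''+p_z=-\rho$,
$$p_z(\phi)=r-\int_\theta^\phi(\rho(t)+r)\sin(\phi-t)\,dt. \tag{2}$$
Hence, for $z\in Q$ with $r\ge-\frac12\min\rho$,
$$r-c_2|\phi-\theta|^2\le p_z(\phi)\le r-c_1|\phi-\theta|^2, \tag{3}$$
where $0<c_1\le c_2$ are constants. The pair $(\theta,r)$ gives the normal coordinates of $z$. The area element is $(\rho+r)\,d\theta\,dr$, and $K_*=\{r\le0\}$.

In the limit model, directions are real numbers $\phi$, standing for the normals $(\phi,1)$. For $z=(x,y)$ put
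$$p_z(\phi)=y+\phi x-\phi^2/2,\qquad\theta=x,\qquad r=y+x^2/2,$$
and let $\zeta(\theta)=(\theta,-\theta^2/2)$. Then (3) holds everywhere with $c_1=c_2=1/2$, and the area element is $d\theta\,dr$. If $e_K(\phi)+\phi^2/2$ is finite and superlinear, every half-plane containing $K$ has a normal of the form $(\phi,1)$. So the criterion $p_z\le e_K$ for $z\in K$ applies to ground states as well.

Fix $0<\kappa\le\min(c_1/20,1/64)$; constants may depend on $\kappa$. In the finite model, scales $w$ are at most a small constant $\bar w$. In the limit model they are unrestricted. Call a closed convex $K$ *$(\phi_0,w)$-flat* if
$$|e_K(\phi)|\le q(\phi):=\kappa\max(w,|\phi-\phi_0|)^2\quad\text{for all }\phi.$$
Define a box and a cap by
$$D(\phi_0,w)=\{|\theta-\phi_0|\le8w,\ |r|\le w^2\},\qquad \operatorname{Cap}(\phi_0,w)=\{z\in K_*:p_z(\phi_0)\ge-\kappa w^2\}.$$
By (3), the cap lies in the box and has area at least $cw^3$. The box lies in a parallelogram of area at most $Cw^3$.

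The first lemma repairs a flat set near $\phi_0$ without misclassifying any new point.

**Lemma A.1.** *If $K$ is $(\phi_0,w)$-flat, there is a closed convex $B$ such that:*

*(i) $K\triangle B\subset D(\phi_0,w)\cap(K\triangle K_*)$;*

*(ii) $\{z\in B:p_z(\phi_0)\ge-\kappa w^2\}=\operatorname{Cap}(\phi_0,w)$;*

*(iii) if $K$ is not $(\phi_0,w/2)$-flat, then $|K\triangle B|\ge c_3w^3$, where $c_3>0$ is a constant.*

**Proof.** We first note a localization fact. Let $1\le M\le4$. Suppose that $p_z\le q$ everywhere and that $p_z(\phi)\ge-4\kappa w^2$ for some $\phi$ with $|\phi-\phi_0|\le Mw$. Then
$$|\theta-\phi_0|\le2Mw\quad\text{and}\quad|r|\le w^2. \tag{4}$$
Indeed, put $d=\max(w,|\theta-\phi_0|)$. We have $-4\kappa w^2\le r\le\kappa d^2$. By (3), $c_1|\phi-\theta|^2\le5\kappa d^2$, so $|\phi-\theta|\le d/2$. Thus $d\le2Mw$, and (4) follows.

Let $\Gamma=\{\zeta(\theta):|\theta-\phi_0|\le w\}$, and set
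$$J=\{z:p_z(\phi)\le0\text{ whenever }|\phi-\phi_0|\le4w\},\qquad B=\overline{\operatorname{conv}}(K\cup\Gamma)\cap J.$$
Then $K_*\subset J$, and every point of $K\cup B$ has $p_z\le q$.

(i) A point of $K\setminus B$ is outside $J$, hence outside $K_*$. It lies in the box by (4) with $M=4$.

If $z\in B\setminus K$, then for some $\phi$,
$$e_K(\phi)<p_z(\phi)\le\sup_{v\in\Gamma}p_v(\phi)\le-c_1(|\phi-\phi_0|-w)_+^2.$$
For $|\phi-\phi_0|\ge2w$ this contradicts flatness. So $|\phi-\phi_0|<2w$ and $p_z(\phi)>-4\kappa w^2$. By (4) with $M=2$, the point $z$ lies in the box and $|\theta-\phi_0|\le4w$. Since $z\in J$, we get $r=p_z(\theta)\le0$, that is, $z\in K_*$.

(ii) If $z\in B$ and $p_z(\phi_0)\ge-\kappa w^2$, the same argument gives $z\in K_*$. Conversely, the cap is the convex hull of its points on $\partial K_*$. These lie in $\Gamma$ by (3), and $\Gamma\subset B$.

(iii) There is $\phi$ with $|\phi-\phi_0|<w$ and $|e_K(\phi)|>\kappa w^2/4$, while $e_B(\phi)=0$. Consider
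$$A=\{|\theta-\phi_0|\le w,\ -w^2\le r\le-w^2/2\},$$
whose area is at least $cw^3$. For $z\in A$ and every $\psi$,
$$p_z(\psi)\le-w^2/2-c_1|\psi-\theta|^2\le-q(\psi).$$
So $A\subset K\cap K_*\subset K\cap B$. Also $p_z(\phi)\ge-(1+4c_2)w^2$ on $A$. Put $\lambda=\kappa/(8+32c_2)$.

If $e_K(\phi)>0$, choose $v\in K$ with $p_v(\phi)>\kappa w^2/4$. The set $(1-\lambda)v+\lambda A$ lies in $K$, and its profiles at $\phi$ are positive. It therefore misses $B$.

If $e_K(\phi)<0$, take $v=\zeta(\phi)$. Now $(1-\lambda)v+\lambda A$ lies in $B$, and its profiles at $\phi$ are at least $-\kappa w^2/8$. It therefore misses $K$.

In both cases $|K\triangle B|\ge\lambda^2|A|$. ∎

**Lemma A.2.** *Let two nonparallel supporting lines touch a closed convex set $K$ at $v_1$ and $v_2$, neither point lying on the other line. Let $T$ be the closed triangle bounded by these lines and the chord $[v_1,v_2]$. If $B$ is closed and convex with $[v_1,v_2]\subset B\subset T$, then $(K\setminus T)\cup B$ is closed and convex.*

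**Proof.** Both $K$ and $B$ lie in the wedge bounded by the supporting lines. The line through $v_1,v_2$ meets this wedge exactly in the chord. The set in question is the union of $B$ and the closed part of $K$ on the other side of that line. A segment joining these two convex pieces stays in the wedge. It therefore crosses the line on the chord, which belongs to both pieces. ∎

### A.2 A bound on the noise

In the finite model put $\tau_n=(\alpha_n+\beta_n)/2$, $\mu=(\alpha_n-\beta_n)/2$ and $\xi_i=Y_i-\tau_n$. Define
$$M_\eta(K)=\sum_{Z_i\in K}(\xi_i-\eta).$$
Call $K$ *optimal* if it is the convex hull of its design points and maximizes $M_\eta$ over compact convex sets for some $|\eta|\le\mu/2$. In the limit model, "optimal" means ground state, and we read $Z_i=z_i$, $\mu=\mu_0$, $\eta=0$ and $n=1$.

The cost of misclassifying $Z_i$ is $\ell_i=\xi_i$ if $Z_i\in K_*$, and $\ell_i=-\xi_i$ otherwise. Thus $E(\ell_i\mid Z_i)=\mu$. If $K\triangle B$ is bounded and contained in $K\triangle K_*$, then
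$$M_\eta(B)-M_\eta(K)\ge\sum_{Z_i\in K\triangle B}(\ell_i-\mu/2). \tag{5}$$
In the limit model, the left side is understood as a sum over $K\triangle B$.

**Lemma A.3.** *For each $(\phi,w)$ there is an event $N(\phi,w)$, of probability at least $1-Ce^{-cnw^3}$, with the following properties.*

*(i) On it, the right side of (5) is positive for all closed convex $K,B$ with $K\triangle B\subset D(\phi,w)$ and $|K\triangle B|\ge c_3w^3$.*

*(ii) It depends only on the observations in $D(\phi,w)$, and it is preserved when observations with $\ell_i\le\mu/2$ are deleted.*

*The probability bound also holds for a Poisson sample with the same intensity.*

**Proof.** We use the grid argument for convex sets that goes back to Ranga Rao (1962). Cut the parallelogram containing the box into $k^2$ congruent cells. The boundary of a convex set meets at most $Ck$ of them.

Given $K,B$ as in (i), let $U$ be the part of the box covered by cells that meet $\partial K\cup\partial B$. Then $V=(K\triangle B)\setminus U$ is a union of cells, and
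$$|U|\le Cw^3/k,\qquad |V|\ge(c_3-C/k)w^3.$$
The right side of (5) is at least $\sum_iX_i$, where
$$X_i=(\ell_i-\mu/2)\mathbf 1_V(Z_i)-|\ell_i-\mu/2|\mathbf 1_U(Z_i).$$
At most $3^{k^2}$ pairs $(U,V)$ arise. Let $N(\phi,w)$ be the event that $\sum X_i>0$ for all of them. Then (i) and (ii) hold.

For a large fixed $k$, conditions (II) and (III) give $EX_1\ge cw^3$ and $EX_1^2e^{t_0|X_1|/2}\le Cw^3$. So $Ee^{-tX_1}\le1-ctw^3/2$ for a small fixed $t>0$. Markov's inequality and a union bound give the probability estimate. For Poisson points, use instead $Ee^{-t\sum X_i}=\exp\int(e^{-tX}-1)$, the integral being against the intensity measure. ∎

Lemma A.1 and (5) now give the following implication:
$$K\text{ is optimal and }(\phi,w)\text{-flat, and }N(\phi,w)\text{ occurs}\ \Longrightarrow\ K\text{ is }(\phi,w/2)\text{-flat}. \tag{6}$$
Otherwise the set $B$ of Lemma A.1 would be strictly better than $K$.

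### A.3 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** The grid argument on $Q$ gives a uniform law of large numbers. The sample means of $\mathbf 1_A(Z_i)$ and $\varepsilon_i\mathbf 1_A(Z_i)$ differ from their expectations by $o_P(1)$, uniformly over the four cells $A$ of the partition generated by $K_*$ and an arbitrary convex set.

Let $m$ and $\hat m$ be the true and fitted regression functions, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. The function $\hat m-m$ is constant on the four cells generated by $K_*$ and $\hat K_n$. The least squares inequality therefore gives
$$\|\hat m-m\|_n^2\le4\sum_A\frac{\big(n^{-1}\sum_i\varepsilon_i\mathbf 1_A(Z_i)\big)^2}{n^{-1}\sum_i\mathbf 1_A(Z_i)},$$
with empty cells omitted. A term with denominator at least $\delta$ is $o_P(1)$. Any other term is at most $(\delta\,n^{-1}\sum\varepsilon_i^4)^{1/2}$, by Cauchy–Schwarz. Hence $\|\hat m-m\|_n=o_P(1)$.

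Pass to a subsequence along which these errors vanish almost surely, and apply Blaschke's selection theorem. If $K$ is a limit point of $\hat K_n$, the regression function in (1) is almost everywhere constant on $K$ and on $Q\setminus K$. So $K$ agrees almost everywhere with $K_0$ or with $Q\setminus K_0$. The latter is impossible for a convex set, since $K_0$ lies in the interior of $Q$. Thus $K=K_0$, and the convergence of $\hat\alpha_n,\hat\beta_n$ follows. ∎

With the levels fixed at $\hat\alpha_n,\hat\beta_n$, the sum of squares equals a constant minus $2(\hat\alpha_n-\hat\beta_n)M_{\hat\eta}(K)$, where $\hat\eta=(\hat\alpha_n+\hat\beta_n)/2-\tau_n$. So $\hat K_n$ is optimal with high probability.

Moreover, (5) with $B=K_*$ and the uniform law of large numbers show that $|K\triangle K_*|=o_P(1)$, uniformly over optimal $K$. Blaschke's theorem turns this into convergence in $d_H$. Therefore the event
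$$\Omega_n=\{\hat K_n\text{ is optimal, and every optimal }K\text{ has }\|e_K\|_\infty\le\kappa\bar w^2/4\}$$
has probability tending to one.

**Proof of Proposition 3.2.** On $\Omega_n$, every optimal set is flat in all directions at all scales in $(\bar w/2,\bar w]$. Apply (6) at the scales $2^kw$, $k\ge1$, starting from the largest. For $n^{-1/3}\le w\le\bar w$ we obtain
$$P\big(\Omega_n,\text{ and some optimal set is not }(\phi,w)\text{-flat}\big)\le Ce^{-cnw^3}. \tag{7}$$
As $\kappa$ may be arbitrarily small, this proves (i).

For (ii), take $w^3=A\log n/n$ with $A$ large, and apply (7) to $O(1/w)$ directions spaced at most $w$ apart. With high probability, $\|e_K\|_\infty\le\kappa w^2$ for every optimal $K$.

Define the boundary layer
$$\Lambda_n=\{|r|\le h\},\qquad h=n^{-2/3}\log n.$$
If $\|e_K\|_\infty\le h$, then $K\triangle K_*\subset\Lambda_n$ and the extreme points of $K$ lie in $\Lambda_n$. We have just shown that, with high probability,
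$$\|e_K\|_\infty\le h/2\quad\text{for every optimal }K. \tag{8}$$
The levels $\hat\alpha_n,\hat\beta_n$ are the means of $Y$ over $\hat K_n$ and its complement. Since $\sum_{Z_i\in\Lambda_n}(1+|Y_i|)=O_P(nh)$, they differ by $O_P(h)$ from the means over $K_*$ and its complement. This proves (iii). ∎

### A.4 Regeneration

Put $w_0=Ln^{-1/3}$, where $L$ is a large constant. Call a direction $\phi$ *pinned* if there is a design point $v(\phi)\in\operatorname{Cap}(\phi,w_0)$ such that every optimal $K$ contains $v(\phi)$ and satisfies $e_K(\phi)=p_{v(\phi)}(\phi)$.

**Lemma A.4.** *For a suitable $L$ the following hold.*

*(i) In the finite model, with high probability every arc of directions of length $n^{-1/3}\log^5n$ contains a pinned direction.*

*(ii) In the limit model, the set of pinned directions is almost surely unbounded above and below.*

**Proof.** Consider three conditions on $\phi$:

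- (a) $N(\phi,2^kw_0)$ occurs for all $k\ge1$ for which the scale is allowed;
- (b) $\operatorname{Cap}(\phi,w_0)$ contains an observation with $\ell_i>\mu/2$;
- (c) $D(\phi,w_0)$ contains no observation with $\ell_i\le\mu/2$.

We claim that they imply that $\phi$ is pinned, provided $\Omega_n$ occurs in the finite model. An optimal $K$ is flat at some scale $2^kw_0$. In the finite model this follows from $\Omega_n$, and in the limit model from $e_K(t)=o(t^2)$. By (a) and (6), $K$ is $(\phi,w_0)$-flat.

Take $B$ from Lemma A.1. By (c), (5) and optimality, $K\triangle B$ contains no design point. By Lemma A.1(ii), the design points of $K$ with $p_z(\phi)\ge-\kappa w_0^2$ are exactly those in the cap. By (b) there is at least one, and we take for $v(\phi)$ one with the largest profile at $\phi$. This proves the claim.

Let $m\ge L$ be an integer and $W=mn^{-1/3}$. Let $E(\phi)$ be the event that (b) and (c) hold and that (a) holds at all scales up to $W$. It depends only on the observations in $D(\phi,W)$. Condition (a) fails at a larger scale with probability at most $Ce^{-cm^3}$.

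Suppose the observations form a Poisson process. Since $\ell_i$ has conditional mean $\mu$ and bounded variance, $P(\ell_i>\mu/2\mid Z_i)\ge c$. For large $L$, condition (b) and the truncated condition (a) therefore hold together with probability at least $1/2$.

Conditioning on (c) has the same effect as deleting the observations in $D(\phi,w_0)$ with $\ell_i\le\mu/2$. This deletion preserves (a) and (b). Hence
$$P(E(\phi))\ge\tfrac12e^{-CL^3}=:\pi_0>0,$$
whatever the value of $m$. For directions at least $20W$ apart, these events are independent.

In the limit model, place $m$ such directions in a given half-line. Outside an event of probability $(1-\pi_0)^m+Cme^{-cm^3}$, one of them is pinned. Letting $m\to\infty$ proves (ii).

In the finite model, take $m=\lceil\log^2n\rceil$ and a grid of directions with spacing between $20W$ and $40W$. The binomial law with parameters $(n,p)$ is within total variation distance $p$ of the Poisson law with mean $np$ (Barbour and Hall, 1984). So, at a total cost $O(W^2)=o(1)$, we may treat the observations in $\{|r|\le W^2\}$ as Poisson.

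The probability that $E(\phi)$ fails at some $m$ consecutive grid directions is then at most $Cn^{1/3}(1-\pi_0)^m+o(1)$. The probability of a failure of (a) above scale $W$ at some grid direction is at most $Cn^{1/3}e^{-cm^3}$. Both tend to zero. Since $mW=O(n^{-1/3}\log^4n)$, (i) follows. ∎

### A.5 Proofs of Lemma 3.1 and Theorem 3.1

We begin with a remark on the limit model. Suppose $e_K$ is finite and $o(t^2)$. Since $e_K(t)+t^2/2$ is convex, a point of $K$ extreme in direction $t$ has the form $(t+o(t),-t^2/2+o(t^2))$. Thus the chord joining extreme points in directions $t_1\to-\infty$ and $t_2\to\infty$ eventually passes below any given bounded set.

*Uniqueness.* Let $K,K'$ be ground states, and let $t_1<t_2$ be pinned directions far apart. Their caps are disjoint, so Lemma A.2 applies to both sets with the same triangle $T$.

Exchanging $K\cap T$ and $K'\cap T$ shows that these two sets have equal total weight. As $G$ is continuous, distinct finite sets of Poisson points almost surely have distinct total weights. So $K$ and $K'$ contain the same Poisson points of $T$.

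By Lemma A.4(ii) and the remark, every point of $K\cup K'$ lies in such a triangle. Hence $K=K'$.

*Existence and convergence.* Define the affine map
$$A_nz=\Big(\frac{\langle z-\zeta_n(\theta_0),u'(\theta_0)\rangle}{\rho_0(\theta_0)a_n},\ \frac{\langle z-\zeta_n(\theta_0),u(\theta_0)\rangle}{b_n}\Big).$$
By (I), $A_nK_n$ converges locally to $\Pi$. Also, if $A_nz=(x,y)$,
$$b_n^{-1}p_z(\theta_0+a_nt)\to y+tx-t^2/2$$
uniformly for bounded $(x,y,t)$. By (II), the intensity of the points $A_nZ_i$ tends to one, uniformly on bounded sets. With (III) and $\hat\eta=o_P(1)$, it follows that the points $A_nZ_i$ with weights $\xi_i-\hat\eta$ converge in law to the weighted Poisson process of Section 3.2.

Attach to each point the label $\mathbf 1\{Z_i\in\hat K_n\}$. The labelled processes are tight. So are the variables $W_n$ of Proposition 3.2(i), for each $\kappa=1/k$. From any subsequence, extract one along which all of these converge jointly. By Skorokhod's theorem we may assume that the convergence is almost sure.

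On bounded sets, finitely many points and weights then converge, and their labels are eventually constant. Almost surely no three limit points are collinear, and no two lie on a line of rational slope. Let $K$ be the closed convex hull of the limit points labelled one. We show that $K$ is a ground state.

Fix $R$. By (4), the vertices of $\hat K_n$ that are extreme in a direction $\theta_0+a_nt$ with $|t|\le R$ have images in a bounded set that does not depend on $n$. On $[-R,R]$ the rescaled error is therefore a maximum of finitely many converging profiles. Every other point labelled one has its profile below this maximum. Hence
$$b_n^{-1}e_n(\theta_0+a_nt)\to e_K(t)\quad\text{uniformly on }[-R,R]. \tag{9}$$
Proposition 3.2(i) shows that $e_K$ is finite and $o(t^2)$.

The same description shows that $K$ is a polygon whose vertices are points labelled one, with finitely many in any bounded range of directions. Any other limit point in $K$ is interior to it, because no three points are collinear. It is then interior to the hull of finitely many points labelled one, so it is labelled one too. Thus the label records membership in $K$.

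Let $B$ be closed and convex with $K\triangle B$ bounded. Choose rational $t_1<0<t_2$ so large in absolute value that the corresponding vertices $v_1,v_2$ of $K$ lie outside the closure of $K\triangle B$, and their chord passes below it. The set $B$ coincides with $K$ near $v_1$ and $v_2$, so it has the same two supporting lines. Therefore $K\triangle B$ lies in the triangle $T$ of Lemma A.2.

Let $T_n$ be the triangle of $\hat K_n$ for the directions $\theta_0+a_nt_1$ and $\theta_0+a_nt_2$. Let $B_n$ be the hull of the design points that correspond to the limit points in $B\cap T$. By general position, for large $n$ the design points in $T_n$ and in $B_n$ correspond exactly to the limit points in $T$ and in $B\cap T$.

Lemma A.2 and the optimality of $\hat K_n$ give $M_{\hat\eta}(\hat K_n\cap T_n)\ge M_{\hat\eta}(B_n)$. In the limit, $K\cap T$ has at least the weight of $B\cap T$. So $K$ is a ground state.

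This proves existence. By uniqueness, the limit in (9) has the same law along every subsequence, which proves Theorem 3.1.

Finally, the map $(x,y)\mapsto(x+d,\ y-dx-d^2/2)$ preserves area, convexity and $\Pi$, and it shifts all profiles by $d$. Uniqueness thus implies that $\Xi$ is stationary. The variable $\Xi(0)$ is the ordinate of a Poisson point, so it has no atoms. ∎

### A.6 Proof of Theorem 3.2

Let $I$ index the design points in the layer $\Lambda_n$. Its expected size is $O(nh)=O(n^{1/3}\log n)$. The *trace* of a set $K$ is $\{i\in I:Z_i\in K\}$.

Let $S_*$ be the trace of $K_*$. Let $\mathcal F$ be the family of traces of compact convex sets $K$ with $K\triangle K_*\subset\Lambda_n$; it depends only on the design. Let $S_n$ minimize
$$\mathcal L(S)=\sum_{i\in S\triangle S_*}\ell_i$$
over $\mathcal F$, with ties broken lexicographically. For such a $K$ with trace $S$, we have $\mathcal L(S)=M_0(K_*)-M_0(K)$.

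**Step 1. With high probability, $S_n$ is the unique minimizer and $\hat K_n=\operatorname{conv}\{Z_i:i\in S_n\}$.**

We use the isolation argument of Mulmuley, Vazirani and Vazirani (1987). Suppose some $S\in\mathcal F$ with $S\ne S_n$ has $\mathcal L(S)\le\mathcal L(S_n)+n^{-2/5}$, and pick $i\in S\triangle S_n$.

The minimum of $\mathcal L$ over the members of $\mathcal F$ that misclassify $i$ is then within $n^{-2/5}$ of the minimum over the other members. The difference of these two minima is $\ell_i$ plus a quantity that does not involve $\ell_i$. Since $G$ has a bounded density, such an $S$ exists with probability at most
$$Cnh\,\big(n^{-2/5}+\|G_n-G\|_\infty\big)\to0. \tag{10}$$

Let $K^\circ$ be optimal for $\eta=0$. By (8) and (10), with high probability its trace is $S_n$ and it is the hull of those points.

By Lemma A.4, we may choose pinned directions around the circle with consecutive gaps of exact order $n^{-1/3}\log^5n$. Both $\hat K_n$ and $K^\circ$ contain the polygon spanned by the points $v(\phi)$. Both lie in the polygon bounded by the corresponding supporting lines. The region between these polygons is covered by the triangles of Lemma A.2 for consecutive directions.

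Each triangle is obtuse at its apex, so its diameter is the length of its chord, which is $O(n^{-1/3}\log^5n)$. By a binomial tail bound, with high probability no set of this diameter contains more than $\log^7n$ design points of $\Lambda_n$. Also $|\hat\eta|\le n^{-1/2}\log n$ with high probability, by Proposition 3.2(iii).

If $\hat K_n\ne K^\circ$, some triangle $T$ contains a design point of $\hat K_n\triangle K^\circ$. By Lemma A.2, $K'=(K^\circ\setminus T)\cup(\hat K_n\cap T)$ is convex. Its trace belongs to $\mathcal F$ and differs from $S_n$. The reverse exchange gives $M_{\hat\eta}(\hat K_n\cap T)\ge M_{\hat\eta}(K^\circ\cap T)$. Therefore
$$M_0(K^\circ)-M_0(K')\le|\hat\eta|\log^7n<n^{-2/5}.$$
By (10), this has vanishing probability.

**Step 2. Changing the levels and the error law.**

Let $\mathbb P_n'=(\alpha_0,\beta_0,K_n,f_n,G)$. Step 1 applies to $\mathbb P_n$, $\mathbb P_n'$ and $\mathbb P_0$.

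Condition on the design, which has the same law under $\mathbb P_n$ and $\mathbb P_n'$. As a function of a single $\ell_i$, the set $S_n$ is constant on a half-line and constant on its complement. By (IV), the two distribution functions of $\ell_i$ differ uniformly by $O(n^{-3/8})$.

Now change the laws of the $\ell_i$, $i\in I$, one at a time. The law of $S_n$, jointly with the design, changes in total variation by $O(nh\,n^{-3/8})=o(1)$. By Step 1, the same is true of the law of $V_n$.

**Step 3. Changing the set and the design.**

We compare $\mathbb P_0$ with $\mathbb P_n'$, marking objects of the latter with a prime. As in Lemma A.4, the observations in each layer may be treated as Poisson at a cost $O(h)$. In normal coordinates their intensities are
$$\lambda=nf(\zeta_0+ru)(\rho_0+r),\qquad\lambda'=nf_n(\zeta_n+ru)(\rho_n+r),\qquad|r|\le h.$$
The total variation distance between two Poisson processes is at most $\big(\int(\sqrt\lambda-\sqrt{\lambda'})^2\big)^{1/2}$. By (IV) the integral is $O(nh\,n^{-2/5})=o(1)$. We can thus couple the samples so that, with high probability, the two layers contain the same triples $(\theta_i,r_i,\varepsilon_i)$. They then have the same function $\mathcal L$.

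It remains to compare the convexity constraints. Write $p_i,p_i'$ for the two profiles of point $i$. For $S\subset I$, put $e_S=\max_{i\in S}p_i$ and $e_S'=\max_{i\in S}p_i'$. Set
$$\delta=c_1^{-1}h\,\|\rho_n-\rho_0\|_\infty,\qquad\text{so that}\quad n\delta=O(n^{-1/24}\log n).$$
If $p_i(\phi)\ge-h$ or $p_i'(\phi)\ge-h$, then $c_1|\phi-\theta_i|^2\le2h$ by (3). In that case $|p_i(\phi)-p_i'(\phi)|\le\delta$ by (2).

Call $S$ *close* if $\|e_S\|_\infty\le h/2$ or $\|e_S'\|_\infty\le h/2$. For a close $S$ and large $n$, both norms are at most $h$, and
$$\|e_S-e_S'\|_\infty\le\delta. \tag{11}$$

We claim that with high probability, for every close $S$ and every $j\in I$,
$$Z_j\in\operatorname{conv}\{Z_i:i\in S\}\iff Z_j'\in\operatorname{conv}\{Z_i':i\in S\}. \tag{12}$$
Suppose that the right side holds and the left side fails. From $p_j'\le e_S'$ we get $p_j\le e_S+2\delta$ everywhere. So $Z_j$ lies outside the first polygon but within $2\delta$ of one of its edges.

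Both endpoints of that edge have profile at least $-h$ in its normal direction. By (3), the edge has length at most $C\sqrt h$. Consider triples of design points consisting of two layer points at distance at most $C\sqrt h$ and a third point within $2\delta$ of their segment. The expected number of such triples is at most
$$C\cdot nh\cdot nh^{3/2}\cdot n\delta\sqrt h=Cn\delta\log^3n\to0.$$
The other implication is symmetric. This proves (12).

By (8) and Step 1, the minimizers $S_n$ and $S_n'$ are both close with high probability. By (11) and (12), $S_n\in\mathcal F'$ and $S_n'\in\mathcal F$. Hence $\mathcal L(S_n)=\mathcal L(S_n')$, and uniqueness gives $S_n=S_n'$.

If $j\in S_n$ is not a vertex in one model, then $S_n\setminus\{j\}$ has the same hull in that model and is close. By (12), $j$ is not a vertex in the other model. So the two estimators have the same vertices in normal coordinates. Together with Step 2, this proves (i).

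For (ii), couple the estimators so that $V_n=V_n^0$ with high probability. Then (11) gives $\|e_n-e_n^0\|_\infty\le\delta=o(1/n)$ with high probability.

**Step 4. Anti-concentration.**

Given the last bound, (iii) follows once we show that
$$\sup_tP(|H_n^0-t|\le\delta)\to0. \tag{13}$$
We work on the event $H_n^0\le h$ and treat the maximum and the minimum of $e_n^0$ separately.

The maximum is the coordinate $r$ of a design point. It lies within $\delta$ of $t$ with probability at most $Cn\delta$.

Wherever a profile is at least $-h$, it is strictly concave, because $p''=-\rho_0-p$. The minimum of $e_n^0$ is therefore attained at a direction $\phi$ where two vertices $Z_i,Z_k$ are both extreme. Then
$$Z_k-Z_i\perp u(\phi),\qquad |Z_k-Z_i|\le C\sqrt h,\qquad|\phi-\theta_i|\le C\sqrt h.$$
Use normal coordinates for $Z_i$ and polar coordinates for $Z_k-Z_i$. The expected number of such pairs with $|p_i(\phi)+t|\le\delta$ is at most
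$$Cn^2h\iiint\mathbf 1\big\{|\phi-\theta|\le C\sqrt h,\ |p_{(\theta,r)}(\phi)+t|\le\delta\big\}\,dr\,d\phi\,d\theta.$$
By (2), $\partial p/\partial r=\cos(\phi-\theta)\ge1/2$ in this range. So the bound is at most $Cn^2h^{3/2}\delta=Cn\delta\log^{3/2}n$, which tends to zero uniformly in $t$. This proves (13). ∎

### A.7 Proofs of Theorems 4.1 and 4.2

We check the conditions of Section 3 for the parameters $(\hat\alpha_n,\hat\beta_n,\tilde K_n,\tilde f_n,\tilde G_n)$.

*Levels.* They have error $O_P(n^{-1/2})$ by Proposition 3.2(iii).

*Boundary.* By Proposition 3.2(ii), the convolution of $\hat s_n-s_0$ with the kernel has $C^2$ norm at most
$$Cn^{4/15}\|\hat s_n-s_0\|_\infty=O_P(n^{-2/5}\log n).$$
Smoothing $s_0$ changes it by $o(1)$ in $C^2$ norm. When $s_0$ is $C^5$, the vanishing moments improve this to $O(n^{-2/5})$.

*Design.* By Bernstein's inequality, the histogram differs from its mean by $O_P(n^{-1/4}\sqrt{\log n})$, uniformly. Its bias is $o(1)$, and is $O(n^{-1/4})$ when $f$ is Lipschitz.

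*Errors.* Except for the $O_P(nh)$ observations in $\Lambda_n$, the residuals differ from the $\varepsilon_i$ by $O_P(n^{-1/2})$, uniformly. Since $G$ has a bounded density, $\|\tilde G_n-G\|_\infty=O_P(n^{-1/2})$. With high probability, every residual is within a fixed constant of its $\varepsilon_i$. So $\int e^{t_0|x|}\,d\tilde G_n$ is bounded by a constant with high probability.

Thus every subsequence has a further subsequence along which (I)–(III) hold almost surely. Under the assumptions of Theorem 4.2, the same is true of (IV).

Along these subsequences, apply Theorem 3.1 conditionally on the data. The bootstrap error and the original error have the same continuous limit law, so Pólya's theorem gives Theorem 4.1.

Theorem 3.2(i) gives the total variation statement of Theorem 4.2 in the same way. By Theorem 3.2(iii), the conditional distribution function of $d_H(K_n^*,\tilde K_n)$ is uniformly within $o_P(1)$ of the distribution function of $H_n^0$, whose largest jump tends to zero.

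For every small $\epsilon>0$, therefore, $R_n$ lies with high probability between the $(1-\gamma-\epsilon)$- and $(1-\gamma+\epsilon)$-quantiles of $H_n^0$. The coverage statement follows on letting $\epsilon\to0$. The bound on $R_n$ follows from Proposition 3.2(ii). ∎
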